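# Tight Message-Passing Bounds for Statistical Estimation via a Point-to-Point Data Processing Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of distributed Gaussian estimation when messages travel over point-to-point links. Each of $m$ machines holds samples from a $d$-dimensional Gaussian whose mean $\theta$ lies in a known set. The machines interact with a coordinator for any number of rounds, and bits are counted in both directions. Braverman, Garg, Ma, Nguyen and Woodruff prove lower bounds for such problems by passing to the blackboard model. We show that this step can lose a factor of order $d$. For a $k$-sparse mean with a signal strength promise, reaching the centralized error for large $m$ takes $\Theta(k\log(d/k))$ bits per machine, against $\Theta(k)$ on a blackboard. For $\|\theta\|^2$, or for a mean on a suitable curve, it takes $\Theta(d)$ bits, against $\Theta(1)$.

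Our main tool is a data processing inequality for the Fisher information $J(\theta)$ of the transcript. For a standard Gaussian vector $G$, blackboard communication controls $\sup_\theta \mathbb E\,G^\top J(\theta)G$, whereas point-to-point communication controls $\mathbb E\sup_\theta G^\top J(\theta)G$. A chaining protocol gives a converse. Together they determine the asymptotic minimax risk of every smooth Gaussian estimation problem up to an absolute constant, provided that the number of bits per machine is at least one and at least the squared radius of the parameter set, measured in units of one machine's noise.

## 1 Introduction

When data are spread over many machines, the accuracy of an estimator is limited by the messages that the machines can afford. In the standard model of this situation [ZDJW13, GMN14], each of $m$ machines draws $n$ samples from $\mathcal N(\theta,\sigma^2I_d)$, and $\theta$ is known to lie in a set $\Omega$. The goal is to estimate $\theta$, or a function $\psi(\theta)$, with small mean-squared loss. We measure $\theta$ in units of $\sigma/\sqrt n$ throughout.

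Braverman et al. [BGM+16] introduced a distributed data processing inequality that gives lower bounds for any number of rounds. They prove it for a blackboard, where a bit is paid for once and read by everyone, and deduce bounds for message passing. The later interactive lower bounds for such problems that we know of also let machines read earlier messages for free [HÖW18, BHÖ20, BÖ21, ACST22, ACST23, KJ26].

For a dense mean nothing is lost in this way, since a simultaneous protocol is optimal [BGM+16, Theorem 4.6]. For structured problems, however, feedback is known to help [ACST22]. A good protocol first locates $\theta$ roughly and then asks each machine about the few directions that matter there. Over private links, these directions have to be explained to each machine separately. It is not obvious what the cheapest explanation is, or whether a longer conversation could avoid it.

We answer both questions. The table shows some consequences. Each entry is the number $b\ge1$ of bits per machine that is necessary and sufficient to reach the centralized risk, up to a constant factor, as $m\to\infty$. Here and below, $G\sim\mathcal N(0,I_d)$.

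| Quantity to estimate | Blackboard | Message passing |
|---|---|---|
| $\Vert\theta\Vert^2$ on the unit ball | $\Theta(1)$ | $\Theta(d)$ |
| Any nonconstant smooth real function $\psi$ on the unit ball | $\Theta(1)$ | $\Theta\big(\mathbb E\sup_\theta\langle\nabla\psi(\theta),G\rangle^2/\sup_\theta\Vert\nabla\psi(\theta)\Vert^2\big)$ |
| $k$-sparse $\theta$ with nonzero entries of order one | $\Theta(k)$ | $\Theta(k\log(ed/k))$ |
| $\theta$ on a worst-case curve in the unit ball | $\Theta(1)$ | $\Theta(d)$ |

The third row is the signal strength problem of [BGM+16, Section 4.2]. It shows that their term $k^2/R$ for loss $R$ acquires a factor $\log(d/k)$ under message passing. The gap in the first and last rows is the largest possible, because $O(d)$ bits per machine always suffice. None of these lower bounds can follow from an argument that is valid on a blackboard.

### 1.1 Point-to-Point Data Processing Inequality

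Let $J(\theta)$ be the $d\times d$ Fisher information matrix of the transcript. Barnes and Özgür [BÖ21, Corollary 2] proved a sharp Fisher information form of the distributed data processing inequality: $\operatorname{tr}J(\theta)$ is at most twice the information cost. Hence a blackboard protocol with $C$ bits satisfies

$$\sup_{\theta\in\Omega}\ \mathbb E\,G^\top J(\theta)G\le 2C.\tag{1}$$

On private links, the supremum moves inside the expectation.

**Theorem 1.1 (Point-to-point inequality).** *Suppose $\Omega$ lies in a ball of radius $r$. Every message-passing protocol with $m$ machines and expected communication at most $C$ satisfies*

$$\mathbb E\ \sup_{\theta\in\Omega}G^\top J(\theta)G\le 6C+(3+4r^2)m.\tag{2}$$

For a set $\mathcal J$ of positive semidefinite matrices, write $\omega(\mathcal J)=\mathbb E\sup_{J\in\mathcal J}G^\top JG$. A machine can supply Fisher information of order $P_U$, the orthogonal projection onto a subspace $U$, with $O(\dim U)$ bits. A converse to Theorem 1.1 therefore amounts to describing suitable subspaces cheaply.

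**Theorem 1.2 (Converse).** *There is an absolute constant $K\ge1$ with the following property. Let $b\ge1$, and let $\mathcal J$ be a set of matrices $0\prec J\preceq I_d$ with $\omega(\mathcal J)\le b$. Then there is a public-coin decoder, mapping prefix-free messages to subspaces, such that for each $J\in\mathcal J$ a sender can produce a random message whose subspace $U$ satisfies*

$$\mathbb E[\text{message length}+\dim U]\le Kb\qquad\text{and}\qquad \mathbb E\,P_U\succeq J/K.$$

These two theorems characterize the risk. Let $\mathrm{CR}_\theta(J)$ be the Cramér–Rao bound for $\psi(\theta)$ under information matrix $J$, defined in Section 2.1. Put

$$\Lambda(b)=\inf\Big\{\sup_{\theta\in\Omega}\mathrm{CR}_\theta(J_\theta)\ :\ 0\prec J_\theta\preceq I_d,\quad \omega(\{J_\theta\}_{\theta\in\Omega})\le b\Big\}.$$

Define $\Lambda_{\rm bb}(b)$ in the same way, with the last constraint replaced by $\sup_\theta\operatorname{tr}J_\theta\le b$.

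**Theorem 1.3 (Minimax risk).** *Consider a smooth estimation problem with $\Omega$ inside a ball of radius $r$. For $b\ge1$, let $R(m,b)$ be the minimax loss of message-passing protocols with $m$ machines and $bm$ bits. Then, for an absolute constant $K'$,*

$$\tfrac1{10}\Lambda(b+r^2)\ \le\ \liminf_{m\to\infty}mR(m,b)\ \le\ \limsup_{m\to\infty}mR(m,b)\ \le\ K'\Lambda(b).$$

*For blackboard protocols, the same holds with $\Lambda_{\rm bb}(b)$ on both sides.*

Scaling the matrices shows that $\Lambda(b)\le t\Lambda(tb)$ for $t\ge1$. So the two sides agree up to an absolute constant when $b\ge r^2$, and in particular for all $b\ge1$ when $\Omega$ lies in the unit ball. The blackboard statement follows from (1) by standard methods and is included for comparison.

**Remark 1.** Theorems 1.1 and 1.2 are not asymptotic, and Section 4 derives lower bounds for every $m$. The general upper bound in Theorem 1.3 needs $m$ to be large in terms of the problem. The term $r^2m$ in (2) accounts for what each machine learns about $\theta$ from its own data, and it cannot be removed (Remark 3). We do not characterize the range $b\ll r^2$.

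**Remark 2 (Earlier work behind the proofs).** Message-passing lower bounds beyond the blackboard cost are known for combinatorial problems [PVZ12, BEO+13], and we borrow their idea of examining one link at a time. In our setting, each link carries an instance of Gaussian gap Hamming, a problem that appears as an analogy in [BGM+16, Appendix C].

The two-party inequality we use, Lemma 2, is the infinitesimal form of an inequality of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19, Eq. (10)]. We give a short direct proof, in the spirit of the geometric arguments of [CR12, Vid12]. Conditioning on an auxiliary variable to obtain independent inputs goes back to [BJKS04].

Theorem 1.2 builds on Talagrand's majorizing measure theorem. It also uses the degrees-of-freedom formula for projections onto polyhedra [MW00], selection from public samples [HJMR10], and a recursion modeled on van Handel's contraction principle [vH18].

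**Organization of the paper:** Section 2 defines the model. Section 3 proves Theorem 1.1. Section 4 derives the lower bounds and the entries of the table. Section 5 proves Theorem 1.2, and Section 6 turns it into the upper bound of Theorem 1.3. Appendix A states the standard tools.

## 2 Problem Setup and Preliminaries

Logarithms and information are in natural units, and $c$ denotes a positive absolute constant. The Gaussian width of $T\subset\mathbb R^d$ is $w(T)=\mathbb E\sup_{t\in T}\langle t,G\rangle$.

### 2.1 Protocols and Estimation Problems

The sample mean is sufficient, so we may assume that machine $i$ holds $X_i=\theta+Z_i$, with independent $Z_i\sim\mathcal N(0,I_d)$.

**Message-passing protocols:** A coordinator without data has one link to each machine. Public coins are free, and machines also have private coins. We count the coordinator's coins among the public ones, since the machines may ignore them.

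At each step, the coordinator either stops or selects a link, on which one bit is then sent. The direction of this bit is determined by the public coins and the earlier bits on that link. A bit sent by machine $i$ depends only on $X_i$, its private coins, the public coins and the earlier bits on its link. The coordinator may use everything it has seen.

We write $\Pi$ for the full transcript and $\Pi_i$ for the string of bits on link $i$. The coordinator outputs $\hat\psi$. The communication cost and loss are

$$C=\sup_{\theta\in\Omega}\mathbb E_\theta\sum_i|\Pi_i|,\qquad R=\sup_{\theta\in\Omega}\mathbb E_\theta\|\hat\psi-\psi(\theta)\|^2 .$$

Direct messages between machines can be relayed through the coordinator at twice the cost, if addresses that are not fixed in advance count as part of a message.

**Smooth estimation problems:** Let $\mathcal M\subset\mathbb R^d$ be a smooth embedded submanifold, not necessarily connected. A *smooth problem* consists of a nonempty relatively open set $\Omega\subset\mathcal M$ with compact closure in $\mathcal M$, and a smooth map $\psi:\mathcal M\to\mathbb R^p$. Mean estimation is the case $\psi(\theta)=\theta$.

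Let the columns of $B_\theta$ be an orthonormal basis of the tangent space at $\theta$, and let $A_\theta$ be the derivative of $\psi$ in this basis. For $J\succ0$, define

$$\mathrm{CR}_\theta(J)=\operatorname{tr}\big(A_\theta(B_\theta^\top JB_\theta)^{-1}A_\theta^\top\big).$$

The centralized risk is of order $\sup_\theta\mathrm{CR}_\theta(I_d)/m$.

### 2.2 Fisher Information and the Rectangle Property of a Link

For fixed public coins, $J(\theta)$ is the covariance of the score $\nabla_\theta\ln\Pr_\theta[\Pi]$, where the gradient is taken in $\mathbb R^d$. In general, $J(\theta)$ is the average of this matrix over the public coins.

**Lemma 1.** *Fix the public coins. There are nonnegative functions $p_{i,\tau}$ and $q_{i,\tau}$ such that*

$$\Pr_\theta[\Pi_i=\tau\mid X_i=x]=p_{i,\tau}(x)\,q_{i,\tau}(\theta).\tag{3}$$

*Moreover, with $s_i=\mathbb E_\theta[Z_i\mid\Pi_i]$,*

$$J(\theta)=\sum_{i=1}^m\mathbb E_\theta\,s_is_i^\top\preceq mI_d.\tag{4}$$

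*Proof.* Let $p_{i,\tau}(x)$ be the probability, over its private coins, that machine $i$ with input $x$ acts consistently with the string $\tau$. Consider a complete transcript that is consistent with the coordinator's rule and has link strings $\tau_1,\dots,\tau_m$. Given the inputs, its probability is $\prod_ip_{i,\tau_i}(x_i)$. Integrating out the other inputs and summing over transcripts with $\tau_i=\tau$ gives (3).

The product form also shows that the $Z_i$ are independent given $\Pi$, and that the conditional law of $Z_i$ depends on $\Pi$ only through $\Pi_i$. Differentiating the Gaussian densities, we find that the score is $\mathbb E_\theta[\sum_iZ_i\mid\Pi]=\sum_is_i$. For $i\ne j$, conditional independence gives $\mathbb E\,s_is_j^\top=\mathbb E\,Z_iZ_j^\top=0$. Finally, $\mathbb E\,s_is_i^\top\preceq I_d$ by Jensen's inequality. ∎

On a blackboard, the factor for machine $i$ can depend on the whole transcript [BGM+16, Section 2.2]. Here it depends only on $\tau_i$. This is the only difference between the models that our lower bounds use.

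## 3 Proof of the Point-to-Point Inequality

We choose $\theta$ as a function of $G$, and regard link $i$ as a conversation between a party who knows $G$ and a party who knows $Z_i$. By (4), the link's contribution to (2) measures how well this conversation predicts $\langle G,Z_i\rangle$. The following lemma limits such predictions.

**Lemma 2.** *Let $G$ and $W$ be independent standard Gaussian vectors that are also conditionally independent given a random variable $M$. Then*

$$\mathbb E\,\langle G,\mathbb E[W\mid M]\rangle^2\le2\,\mathrm I(G,W;M).$$

*Proof.* Assume that the right side is finite. Let $\Sigma_G=\mathbb E[GG^\top\mid M]$ and $\Sigma_W=\operatorname{Cov}(W\mid M)$. By the two independence assumptions,

$$d=\mathbb E\langle G,W\rangle^2=\mathbb E\langle G,\mathbb E[W\mid M]\rangle^2+\mathbb E\operatorname{tr}(\Sigma_G\Sigma_W).$$

Gaussians maximize differential entropy for given second moments, so

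$$-\mathbb E\ln\det\Sigma_G\le2\,\mathrm I(G;M),\qquad-\mathbb E\ln\det\Sigma_W\le2\,\mathrm I(W;M).$$

Applying $1-\lambda\le-\ln\lambda$ to the eigenvalues of $\Sigma_G^{1/2}\Sigma_W\Sigma_G^{1/2}$ gives

$$d-\operatorname{tr}(\Sigma_G\Sigma_W)\le-\ln\det\Sigma_G-\ln\det\Sigma_W.$$

Take expectations. Since $G$ and $W$ are independent, $\mathrm I(G;M)+\mathrm I(W;M)\le\mathrm I(G,W;M)$. ∎

The lemma does not apply directly, because the machine sees $\theta+Z_i$, which depends on $G$. We remove this dependence by revealing $\theta$ plus half of the noise.

*Proof of Theorem 1.1.* By separability and monotone convergence, it suffices to take the supremum over a finite subset of $\Omega$. Draw $G$, let $\theta=\theta(G)$ maximize $G^\top J(\theta)G$ over this subset, and run the protocol at $\theta$ with independent noise and coins. By (4), the quantity to bound is $\sum_i\mathbb E\langle G,s_i\rangle^2$. We fix the public coins and average over them at the end.

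Fix $i$. Write $Z_i=(W+W')/\sqrt2$ with independent standard Gaussians $W$ and $W'$, and put

$$Y=\theta+W'/\sqrt2,\qquad M=(Y,\Pi_i).$$

Then $X_i=Y+W/\sqrt2$. By (3), the joint density of $(G,W,Y,\Pi_i)$ at $(g,w,y,\tau)$ is proportional to

$$\Big[e^{-\|g\|^2/2}\,e^{-\|y-\theta(g)\|^2}\,q_{i,\tau}(\theta(g))\Big]\cdot\Big[e^{-\|w\|^2/2}\,p_{i,\tau}(y+w/\sqrt2)\Big].$$

Thus $G$ and $W$ are conditionally independent given $M$.

We have $W=Z_i/\sqrt2+(W-W')/2$, and the second summand is independent of $(G,\Pi_i)$. Therefore

$$s_i=\sqrt2\,\mathbb E[W\mid G,\Pi_i]=\sqrt2\,\mathbb E\big[\,\mathbb E[W\mid M]\ \big|\ G,\Pi_i\big].$$

Jensen's inequality and Lemma 2 now give

$$\mathbb E\langle G,s_i\rangle^2\le4\,\mathrm I(G,W;M)\le4\,\mathrm I(G,W;Y)+4\,\mathrm H(\Pi_i).\tag{5}$$

Given $(G,W)$, the law of $Y$ is $\mathcal N(\theta,I_d/2)$. If $\theta_*$ is the center of the ball containing $\Omega$, this law has divergence $\|\theta-\theta_*\|^2$ from $\mathcal N(\theta_*,I_d/2)$. Hence $\mathrm I(G,W;Y)\le r^2$.

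The weights $\frac12 4^{-|\tau|}$ sum to one over all binary strings, so $\mathrm H(\Pi_i)\le(2\,\mathbb E|\Pi_i|+1)\ln2$. Summing (5) over $i$ and averaging over the public coins gives the bound $(8\ln2)C+(4\ln2+4r^2)m$, which implies (2). ∎

## 4 Applications to Estimation Problems

We combine Theorem 1.1 with the van Trees inequality (Lemma 4). Note that any average $\bar J$ of the matrices $J(\theta)$ satisfies $G^\top\bar JG\le\sup_\theta G^\top J(\theta)G$.

### 4.1 Warm-up: the Squared Norm

**Theorem 4.1.** *Every message-passing protocol for estimating $\|\theta\|^2$ on the unit ball satisfies*

$$R\ge\frac{d}{6C+7m+16\pi^2d}.$$

*If $m\ge2d^4$, a blackboard protocol achieves $R=O(1/m)$ with at most $m$ bits.*

*Proof.* For a unit vector $u$, apply Lemma 4 to $\gamma(t)=(\frac12+t)u$ with $h=\frac14$. Here $\bar A=1$, so $u^\top\bar J_uu\ge1/R-16\pi^2$ for some average $\bar J_u$ of the matrices $J(\theta)$. Taking $u=G/\|G\|$ in (2) gives $d(1/R-16\pi^2)\le6C+7m$.

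On a blackboard, let $\lfloor m/(2d)\rfloor$ machines run the sign estimator (Lemma 5) in every coordinate. Let $\theta_0$ be the projection of the result onto the closed unit ball. Then $\mathbb E\|\theta-\theta_0\|^4=O(d^4/m^2)=O(1/m)$. Another $\lfloor m/2\rfloor$ machines run the sign estimator in the direction of $\theta_0$, which estimates $\langle\theta,\theta_0\rangle$ with loss $O(1/m)$. The claim follows from

$$\|\theta\|^2=2\langle\theta,\theta_0\rangle-\|\theta_0\|^2+\|\theta-\theta_0\|^2.\qquad∎$$

### 4.2 Sparse Mean Estimation with a Signal Strength Promise

Let $\Omega_{k,\eta}$ consist of the vectors with exactly $k$ nonzero entries, each of absolute value in $(\eta,4\eta)$. A lower bound for this set also holds under the weaker promise of [BGM+16, Theorem 4.7].

**Theorem 4.2.** *Let $d\ge2k$. Every message-passing protocol for estimating $\theta\in\Omega_{k,\eta}$ satisfies*

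$$R\ge c\,\min\Big\{k\eta^2,\ \frac{k^2\ln(ed/k)}{C+m+mk\eta^2}\Big\}.$$

*Proof.* For a $k$-set $S$, let $P_S$ be the projection onto its coordinates. Apply Lemma 4 to the cube $[2\eta,3\eta]^S$, and let $\bar J_S$ be the prior average of $J(\theta)$. Since $\operatorname{tr}N^{-1}\ge k^2/\operatorname{tr}N$ for positive definite $k\times k$ matrices,

$$R\ge\frac{k^2}{\operatorname{tr}(P_S\bar J_S)+4\pi^2k/\eta^2}.\tag{6}$$

Take $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates. Let $S(G)$ contain the coordinate of largest $|G_j|$ in each block. By symmetry under sign changes, $\mathbb E[GG^\top\mid S(G)=S]$ is diagonal. By Lemma 6(b), it dominates $c\ln(ed/k)P_S$. Theorem 1.1 with $r^2=16k\eta^2$ therefore gives

$$c\ln(ed/k)\min_S\operatorname{tr}(P_S\bar J_S)\le\mathbb E\,G^\top\bar J_{S(G)}G\le6C+(3+64k\eta^2)m.$$

Substitute a minimizing $S$ into (6). ∎

Suppose that we require $R=O(k/m)$ and that $m\eta^2$ exceeds a large constant. If $1+\eta^2$ is at most a small constant times $\ln(d/k)$, Theorem 4.2 gives

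$$C=\Omega(mk\log(d/k)).$$

Up to a constant, this range extends to the signal strength at which one machine can find most of the support alone. For bounded $d/k$, the bound $C=\Omega(mk)$ follows from (1) and (6).

For the upper bounds, take $J_\theta=(P_{\operatorname{supp}\theta}+I_d/d)/2$ in Theorem 1.3. Then $\mathrm{CR}_\theta(J_\theta)\le2k$ and $\operatorname{tr}J_\theta\le k$, while $\omega(\{J_\theta\})=O(k\log(ed/k))$ by Lemma 6(c). This establishes the third row of the table.

**Remark 3.** The term $r^2m$ in (2) is needed. Let $d\ge2$, $r=\sqrt{2\ln d}$ and $\Omega=\{re_1,\dots,re_d\}$. Let each machine report whether some coordinate of its input exceeds $r$, so that $C=m$.

A negative report has probability $\prod_l\Phi(r-\theta_l)$, where $\Phi$ is the standard normal distribution function. At $\theta=re_j$, its $j$th partial derivative has magnitude $\Phi(r)^{d-1}/\sqrt{2\pi}\ge1/(2\sqrt{2\pi})$. Hence $J(re_j)_{jj}\ge m/(2\pi)$. Choosing $j$ to maximize $|G_j|$, as in the proof above, shows that the left side of (2) is at least $cr^2m$.

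### 4.3 Lower Bound for All Smooth Problems

*Proof of the lower bounds in Theorem 1.3.* Let $L=\liminf mR(m,b)$, which we may assume is finite. Choose protocols along a sequence $m\to\infty$ whose losses satisfy $mR_m\to L$.

Let $\mathcal J_m$ be the closed convex hull of the matrices $J(\theta)/m$, $\theta\in\Omega$, for the protocol with $m$ machines. By (4), these sets lie in the compact set $\{0\preceq J\preceq I_d\}$. After passing to a subsequence, they converge in Hausdorff distance to a compact set $\mathcal J$. Since $\omega$ is continuous in this distance, Theorem 1.1 gives

$$\omega(\mathcal J)\le6b+3+4r^2.$$

Fix $\theta\in\Omega$. Choose a local parametrization $\gamma$ of $\Omega$ with $\gamma(0)=\theta$ and $D\gamma(0)=B_\theta$, and apply Lemma 4 with $h=m^{-1/4}$. In the notation of that lemma,

$$\bar A\to A_\theta,\qquad N/m=B_\theta^\top J'_mB_\theta+o(1)\quad\text{for some }J'_m\in\mathcal J_m.$$

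Here we used $D\gamma=B_\theta+O(h)$ and (4). Along a further subsequence, $J'_m$ converges to some $J'_\theta\in\mathcal J$. Eventually $N/m\preceq B_\theta^\top(J'_\theta+I_d/d)B_\theta$, and so

$$L\ge\mathrm{CR}_\theta(J'_\theta+I_d/d).$$

Set $J_\theta=(J'_\theta+I_d/d)/10$ for every $\theta$. Then $0\prec J_\theta\preceq I_d$ and $\mathrm{CR}_\theta(J_\theta)\le10L$. Moreover,

$$\omega(\{J_\theta\})\le(6b+4+4r^2)/10\le b+r^2.$$

Hence $\Lambda(b+r^2)\le10L$. For a blackboard, repeat the argument with (1) in place of (2) and the largest trace in place of $\omega$. ∎

### 4.4 Functionals and Curves

**Corollary 4.3.** *Consider a smooth problem in which $\Omega$ is open in $\mathbb R^d$ and $\psi$ is real-valued. Put $\rho=\sup_\theta\|\nabla\psi(\theta)\|$. For $b\ge1$,*

$$\Lambda(b)=\max\Big\{\rho^2,\ \frac1b\,\mathbb E\sup_\theta\langle\nabla\psi(\theta),G\rangle^2\Big\},\qquad\Lambda_{\rm bb}(b)=\rho^2.$$

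*Proof.* Let $u=\nabla\psi(\theta)$ and $\lambda>0$. The condition $\mathrm{CR}_\theta(J)=u^\top J^{-1}u\le\lambda$ is equivalent to $J\succeq uu^\top/\lambda$. This gives both lower bounds. For the upper bounds, use $J_\theta=(1-\varepsilon)uu^\top/\lambda+\varepsilon I_d/d$ and let $\varepsilon\to0$. ∎

With Theorem 1.3, this gives the first two rows of the table. The last row shows that the same gap occurs for the mean itself, in a model with a single parameter.

**Corollary 4.4.** *For every $d\ge2$, there is a smooth curve $\Omega$ in the unit ball for which mean estimation has $\Lambda_{\rm bb}(1)\le2$ and $\Lambda(b)\ge2d/(\pi b)$.*

*Proof.* Choose a smooth $g:\mathbb R\to\mathbb R^{d-1}$ with $g(0)=0$ whose derivative stays in $[-1,1]^{d-1}$ and visits every vertex of this cube during $(0,1)$. Let

$$\Omega=\{(t,g(t))/\sqrt d:0<t<1\}.$$

If $u$ is the unit tangent at $\theta$, then $\mathrm{CR}_\theta(J)=1/(u^\top Ju)$. The choice $J_\theta=(uu^\top+I_d/d)/2$ proves the blackboard claim.

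For each $s\in\{\pm1\}^d$, some point $\theta_s$ has tangent parallel to $s$. Take $s=\operatorname{sign}(G)$, so that $\mathbb E[G\mid s]=\sqrt{2/\pi}\,s$. By Jensen's inequality, every family feasible for $\Lambda(b)$ satisfies

$$b\ge\mathbb E\,G^\top J_{\theta_s}G\ge\frac2\pi\,\mathbb E\,s^\top J_{\theta_s}s\ge\frac{2d}{\pi\sup_\theta\mathrm{CR}_\theta(J_\theta)}.\qquad∎$$

## 5 Describing Subspaces by Chaining

We now prove Theorem 1.2. The sender cannot in general afford to name an approximation of $J$. For example, the set of all matrices $0\prec J\preceq I_d$ has $\omega=d$, but its nets at small constant distance in operator norm have size $e^{\Omega(d^2)}$.

What $\omega(\mathcal J)$ controls is the cost of describing individual vectors in the ellipsoids associated with $\mathcal J$. Our task is to convert descriptions of vectors into descriptions of subspaces.

### 5.1 One Scale

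The key observation is that a Gaussian vector which is usually close to one of $2^N$ lines is close to a single subspace of dimension $O(N)$. Furthermore, such a subspace can be described with $O(N)$ bits.

**Lemma 3.** *There is an absolute constant $K_1$ with the following property. Let $N\ge1$, and let $\mathcal L\subset\mathbb R^d$ be a nonempty union of at most $2^N$ subspaces of dimension at most one. Then there is a random subspace $V$, always of dimension at most $K_1N$, such that every centered Gaussian vector $x$ with*

$$\mathbb E\operatorname{dist}(x,\mathcal L)\le2^{-18}(\mathbb E\|x\|^2)^{1/2}$$

*satisfies*

$$\Pr_V\Big[\mathbb E_x\operatorname{dist}(x,V)^2\le\tfrac14\mathbb E\|x\|^2\Big]\ge e^{-K_1N}.$$

*Proof.* Put $a=64$ and $s=a^3\sqrt N$. Let $\mathcal K$ be the convex hull of the points of $\mathcal L$ of norm at most $a$. This polytope has at most $2^{N+1}\le e^{2N}$ vertices, so $w(\mathcal K)\le2a\sqrt N$ by Lemma 6(a).

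Let $f$ be the nearest-point map onto $\mathcal K$. It is 1-Lipschitz. Space is covered by finitely many polyhedra, each the sum of a face of $\mathcal K$ and its normal cone. On each of them, $f$ is the orthogonal projection onto the affine hull of that face. Hence, for almost every $y$, the derivative $P(y)=Df(y)$ is an orthogonal projection.

Define $V$ to be the range of $P(G/s)$ if its rank is at most $8a^4N$, and $\{0\}$ otherwise. This definition does not involve $x$.

The case $x=0$ is trivial, so normalize $x$ to have covariance $\Gamma$ with $\operatorname{tr}\Gamma=1$. Take $x$ independent of $G$. If $\|x\|\le a$, its nearest point in $\mathcal L$ belongs to $\mathcal K$. In all cases, $\operatorname{dist}(x,\mathcal K)\le\|x\|$. Using Lemma 6(d), we obtain

$$\mathbb E\operatorname{dist}(x,\mathcal K)^2\le a\,\mathbb E\operatorname{dist}(x,\mathcal L)+a^{-2}\,\mathbb E\|x\|^4\le4a^{-2}.$$

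Let $y=x+G/s$. Expanding $\|y-f(y)\|^2\le\|y-f(x)\|^2$ gives

$$\|x-f(y)\|^2\le\operatorname{dist}(x,\mathcal K)^2+\tfrac2s\langle G,f(y)-f(x)\rangle.$$

Consequently,

$$\mathbb E\|x-f(y)\|^2\le4a^{-2}+2w(\mathcal K)/s\le8a^{-2}.$$

Apply Gaussian integration by parts (Lemma 6(e)), first with $x$ and then with $G$:

$$\mathbb E\operatorname{tr}\big(\Gamma(I_d-P(y))\big)=\mathbb E\langle x,x-f(y)\rangle\le\sqrt8/a<\tfrac1{16},$$

$$\mathbb E\operatorname{tr}P(y)=s\,\mathbb E\langle G,f(y)\rangle\le s\,w(\mathcal K)\le2a^4N.$$

By Markov's inequality, $y$ lies with probability at least $1/2$ in the set

$$\mathcal A=\big\{z:\ \operatorname{tr}(\Gamma(I_d-P(z)))\le\tfrac14,\quad\operatorname{tr}P(z)\le8a^4N\big\}.$$

The KL divergence of the law of $y$ from that of $G/s$ is at most $s^2/2$. Let $q=\Pr[G/s\in\mathcal A]$. Data processing gives $\frac12\ln(1/q)-\ln2\le s^2/2$, so $q\ge\frac14e^{-a^6N}$.

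When $G/s\in\mathcal A$, we have $\mathbb E_x\operatorname{dist}(x,V)^2=\operatorname{tr}(\Gamma(I_d-P_V))\le\frac14$. Thus $K_1=2a^6$ suffices. ∎

### 5.2 All Scales

*Proof of Theorem 1.2.* All implicit constants in this proof are absolute. Let

$$T=\{J^{1/2}z:J\in\mathcal J,\ \|z\|\le1\}.$$

By Jensen's inequality, $w(T)\le\sqrt b$. Theorem A.1 provides sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ and

$$\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)=O(\sqrt b).\tag{7}$$

Write $\mathbb RT_j$ for the set of all scalar multiples of points of $T_j$. Choose $j_0$ with $b\le2^{j_0}<2b$.

**The decoder.** A message consists of a level $\ell\ge j_0$ and positive integers $i_{j_0},\dots,i_\ell$. We use a prefix-free code that spends $O(\log(2+i))$ bits on an integer $i$.

The decoder starts from $U_{j_0}=\{0\}$. At level $j$, it forms

$$\mathcal L_j=(I_d-P_{U_j})\,\mathbb RT_j.$$

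Fresh public Gaussians define independent copies $V_{j,1},V_{j,2},\dots$ of the subspace that Lemma 3 provides for $\mathcal L_j$ and $N=2^j$. The decoder sets $U_{j+1}=U_j+V_{j,i_j}$. Its output is $U=U_{\ell+1}$, which has dimension $O(2^\ell)$.

**A sender for one linear constraint.** Fix $J\in\mathcal J$ and a matrix $Q\succeq0$ with $\operatorname{tr}(QJ)=1$. We first construct a sender that achieves $\operatorname{tr}(Q\,\mathbb EP_U)\ge c$.

Let $v\sim\mathcal N(0,Q)$ be independent of the coins, and put $x=Jv$. The sender uses only the law of $x$. We have

$$\mathbb E\langle x,v\rangle=\mathbb E\|J^{1/2}v\|^2=1,\qquad\mathbb E\|x\|^2\le1.$$

Also, $x$ equals $\|J^{1/2}v\|$ times a point of $T$. By (7), the numbers $\delta_j=\mathbb E\operatorname{dist}(x,\mathbb RT_j)$ therefore satisfy $\sum_j2^{j/2}\delta_j=O(\sqrt b)$. Define

$$\varepsilon_{j_0}=1,\qquad\varepsilon_{j+1}=\varepsilon_j/2+2^{18}\delta_j.$$

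The sender chooses the indices so that

$$e_j:=\big(\mathbb E_x\operatorname{dist}(x,U_j)^2\big)^{1/2}\le\varepsilon_j\qquad\text{for all }j\ge j_0.\tag{8}$$

This holds for $j=j_0$. If $e_j\le2^{18}\delta_j$, the sender takes $i_j=1$, and then $e_{j+1}\le e_j\le\varepsilon_{j+1}$.

Otherwise, the Gaussian vector $x'=(I_d-P_{U_j})x$ satisfies the hypothesis of Lemma 3, because $\mathbb E\operatorname{dist}(x',\mathcal L_j)\le\delta_j$. The sender takes the first index $i_j$ for which $\mathbb E_x\operatorname{dist}(x',V_{j,i_j})^2\le e_j^2/4$. Since $\operatorname{dist}(x,U_{j+1})\le\operatorname{dist}(x',V_{j,i_j})$, this gives $e_{j+1}\le e_j/2\le\varepsilon_{j+1}$.

In both cases, $\mathbb E\,i_j\le e^{K_12^j}$. By Jensen's inequality, the index costs $O(2^j)$ bits in expectation.

It remains to choose the level. Put

$$S_+=\sum_{j\ge j_0}2^{j/2}\varepsilon_j,\qquad S_-=\sum_{j\ge j_0}2^{-j/2}\varepsilon_j.$$

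Unrolling the recursion for $\varepsilon_j$ gives

$$S_+\le\frac{2^{j_0/2}+2^{18}\sqrt2\sum_j2^{j/2}\delta_j}{1-2^{-1/2}}=O(\sqrt b).$$

Moreover, $2^{-j_0/2}\le S_-\le2^{-j_0}S_+$. Hence $S_+/S_-=O(b)$ and $S_+S_-=O(1)$.

Independently of the chain $(U_j)$, the sender picks level $\ell$ with probability $p_\ell=2^{-\ell/2}\varepsilon_\ell/S_-$. The expected message length plus dimension is

$$O\Big(\sum_\ell p_\ell2^\ell\Big)=O(S_+/S_-)\le K_2b$$

for an absolute constant $K_2$.

Now fix the chain, and let $D_j=P_{U_{j+1}}-P_{U_j}$. These are orthogonal projections, and at most $d$ of them are nonzero. Since $\varepsilon_j\to0$, (8) implies that $x=\sum_jD_jx$ almost surely. It also implies $\mathbb E\|D_jx\|^2\le\varepsilon_j^2$. Two applications of Cauchy–Schwarz give

$$1=\sum_j\mathbb E\langle D_jx,D_jv\rangle\le\sum_j\varepsilon_j\sqrt{\operatorname{tr}(QP_{U_{j+1}})}\le\Big(\sum_j\frac{\varepsilon_j^2}{p_j}\Big)^{1/2}\Big(\sum_jp_j\operatorname{tr}(QP_{U_{j+1}})\Big)^{1/2}.$$

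We have $\sum_j\varepsilon_j^2/p_j=S_+S_-=O(1)$. Squaring and averaging over the chain proves $\operatorname{tr}(Q\,\mathbb EP_U)\ge c$.

**All constraints at once.** The decoder depends on neither $J$ nor $Q$. Let $\mathcal F$ be the set of matrices $\mathbb EP_U$ achieved by senders whose expected message length plus dimension is at most $K_2b$. This set is bounded. It is also convex, because senders can be mixed.

Suppose that $cJ$ lies outside the closed convex set $\{F-P:F\in\overline{\mathcal F},\ P\succeq0\}$. Separation gives a nonzero $Q\succeq0$ with

$$\sup_{F\in\mathcal F}\operatorname{tr}(QF)<c\operatorname{tr}(QJ).$$

After normalizing $Q$, this contradicts the previous step. So some matrix in $\overline{\mathcal F}$ dominates $cJ$. Since $J\succ0$, some matrix in $\mathcal F$ dominates $cJ/2$. ∎

## 6 Tight Upper Bound with One Round of Feedback

Let $(J_\theta)$ be feasible for $\Lambda(b)$, and replace each matrix by $(J_\theta+I_d/d)/2$. The family remains feasible because $b\ge1$. Each $\mathrm{CR}_\theta(J_\theta)$ at most doubles, and now $J_\theta\succeq I_d/(2d)$. Let $K$ be the constant of Theorem 1.2.

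The protocol below is a Le Cam one-step estimator. Its machines round periodic functions of their inputs, so they never need to be told the preliminary estimate. This device adapts the sawtooth rounding of [BGM+16, Appendix B.1].

> **Protocol 1: estimation over private links**
>
> 1. The first $m_0=\lceil m^{3/4}\rceil$ machines run the sign estimator in every coordinate. The coordinator rounds the result to the nearest point $\theta_0$ of a fixed finite $1/m$-net contained in $\Omega$.
>
> 2. With each of the next $m_1=\lfloor m/(4K)\rfloor$ machines, using fresh coins:
>
>    (a) The coordinator describes a subspace $U$ for $J_{\theta_0}$ by Theorem 1.2. Both parties choose an orthonormal basis of $U$ by a fixed rule.
>
>    (b) For each basis vector $u$, the machine sends signs $\beta_u,\beta'_u\in\{\pm1\}$. Given its input $X_i$, these are drawn independently with means $\sin\langle X_i,u\rangle$ and $\cos\langle X_i,u\rangle$.
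>
>    (c) The coordinator forms
>    $$\xi_i=\sqrt e\,\sum_u\big(\beta_u\cos\langle\theta_0,u\rangle-\beta'_u\sin\langle\theta_0,u\rangle\big)u.$$
>
> 3. Let $\bar\xi$ be the average of the $\xi_i$. With $A=A_{\theta_0}$, $B=B_{\theta_0}$ and $F=\mathbb E[P_U\mid\theta_0]$, output
>    $$\hat\psi=\psi(\theta_0)+L\bar\xi,\qquad\text{where }L=A(B^\top FB)^{-1}B^\top.$$

*Proof of the upper bounds in Theorem 1.3.* In this proof, implicit constants may depend on the problem, but not on $m$, $\theta$ or $\theta_0$. The expected communication is at most $dm_0+2Kbm_1$, which is at most $bm$ for large $m$.

Put $\Delta=\theta-\theta_0$. Lemma 5 gives $\mathbb E\|\Delta\|^4=O(m^{-3/2})$.

Given $\theta_0$ and $U$, the coefficients of $\xi_i$ in the chosen basis are independent, and their squares are at most $2e<6$. The coefficient of $u$ has mean

$$\sqrt e\,\mathbb E\sin\langle X_i-\theta_0,u\rangle=\sin\langle\Delta,u\rangle.$$

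Using $|\sin t-t|\le t^2$ and averaging over $U$, we obtain

$$\mathbb E[\xi_i\mid\theta_0]=F\Delta+O(\|\Delta\|^2),\qquad\mathbb E[\xi_i\xi_i^\top\mid\theta_0]\preceq6F+\|\Delta\|^2I_d.\tag{9}$$

The closure of $\Omega$ is a compact subset of an embedded manifold. Taylor's theorem therefore gives, uniformly,

$$\Delta=BB^\top\Delta+O(\|\Delta\|^2),\qquad\psi(\theta)-\psi(\theta_0)=AB^\top\Delta+O(\|\Delta\|^2).$$

Since $F\succeq J_{\theta_0}/K\succeq I_d/(2dK)$, we have $\|L\|=O(1)$. Also, $LFB=A$. It follows that the bias of $\hat\psi$ given $\theta_0$ is $O(\|\Delta\|^2)$.

The $\xi_i$ are independent given $\theta_0$, and

$$\operatorname{tr}(LFL^\top)=\mathrm{CR}_{\theta_0}(F)\le K\,\mathrm{CR}_{\theta_0}(J_{\theta_0}).$$

Combining these facts with (9) gives

$$\mathbb E\|\hat\psi-\psi(\theta)\|^2\le\frac{6K\sup_{\theta'}\mathrm{CR}_{\theta'}(J_{\theta'})+O(\mathbb E\|\Delta\|^2)}{m_1}+O(\mathbb E\|\Delta\|^4).$$

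Both error terms contribute $o(1/m)$. Taking the infimum over the original family proves the bound with $K'=48K^2$.

On a blackboard, start from a family feasible for $\Lambda_{\rm bb}(b)$. Every machine can compute $\theta_0$ from the board. In step 2(a), use public coins to keep each vector of an eigenbasis of $J_{\theta_0}$ with probability equal to its eigenvalue, and let $U$ be the span of the kept vectors. Then $F=J_{\theta_0}$ and $\mathbb E\dim U\le b$. The rest of the proof is unchanged. ∎

## A Toolbox

**Theorem A.1 (Majorizing measures [Tal21, Theorem 2.10.1]).** *There is an absolute constant $K_0$ such that every nonempty bounded $T\subset\mathbb R^d$ has nonempty subsets $T_j$ with $|T_j|\le2^{2^j}$ and*

$$\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)\le K_0\,w(T).$$

**Lemma 4 (van Trees; see [GL95]).** *Let $\gamma$ be a smooth map from a neighborhood of $[-h,h]^k$ into $\Omega$. Draw $t$ from the density $\lambda(t)=\prod_jh^{-1}\cos^2(\pi t_j/(2h))$ on this cube, and put*

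$$\bar A=\mathbb E\,D(\psi\circ\gamma)(t),\qquad N=\mathbb E\big[D\gamma(t)^\top J(\gamma(t))D\gamma(t)\big]+\frac{\pi^2}{h^2}I_k.$$

*Then the loss of the protocol satisfies $R\ge\operatorname{tr}(\bar AN^{-1}\bar A^\top)$.*

*Proof.* Assume that $R<\infty$. Let $\zeta=\nabla_t\ln\big(\lambda(t)\Pr_{\gamma(t)}[\Pi]\big)$, where the probability is conditioned on the public coins. Then $\mathbb E\,\zeta\zeta^\top=N$, and integration by parts gives $\mathbb E[(\hat\psi-\psi(\gamma(t)))\zeta^\top]=\bar A$. Now expand $\mathbb E\|\hat\psi-\psi(\gamma(t))-\bar AN^{-1}\zeta\|^2\ge0$. ∎

**Lemma 5 (Sign estimator; cf. [BGM+16, Appendix B]).** *Suppose $|t|\le a$. From the signs of $q$ independent $\mathcal N(t,1)$ samples, one can form $\hat t$ with $\mathbb E(\hat t-t)^2=O_a(1/q)$ and $\mathbb E(\hat t-t)^4=O_a(1/q^2)$.*

*Proof.* The fraction of positive signs has these error moments as an estimate of $\Phi(t)$. Clip it to $[\Phi(-a),\Phi(a)]$ and apply $\Phi^{-1}$, which is Lipschitz on this interval. ∎

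**Lemma 6 (Standard Gaussian facts).**

(a) *The convex hull of $q$ vectors of norm at most $a$ has Gaussian width at most $a\sqrt{2\ln q}$.*

(b) $\mathbb E\max_{j\le q}G_j^2\ge c\ln(eq)$.

(c) $\mathbb E\max_{|S|=k}\sum_{j\in S}G_j^2\le4\ln\big(\binom dk2^{k/2}\big)=O(k\ln(ed/k))$.

(d) *Every centered Gaussian vector $x$ satisfies $\mathbb E\|x\|^4\le3(\mathbb E\|x\|^2)^2$.*

(e) *If $z$ and $y$ are centered and jointly Gaussian in $\mathbb R^d$, $y$ is nondegenerate, and $f:\mathbb R^d\to\mathbb R^d$ is Lipschitz, then $\mathbb E\langle z,f(y)\rangle=\mathbb E\operatorname{tr}\big(Df(y)\,\mathbb E[yz^\top]\big)$.*
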